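# On the Accuracy with Which Moments of Generalized Entropies Determine the Bayes Error

Claude

*Autonomous unpublished manuscript*

## Summary

The classical bounds for the Bayes error use one number, the mean of an entropy of the posterior distribution. We ask how much is gained if all mixed moments up to order $d$ of $m$ entropies are known. The entropies are sums of a continuous function of the probabilities, and they may be chosen to suit $d$.

For fixed $m$ and at least $m+3$ classes, the best $m$ concave entropies determine the Bayes error with a worst-case inaccuracy of exact order $(\ln d)^{-m}$. For $f$-entropies and at least $3m+5$ classes, the exact order is $(\ln d)^{1-m}$. Thus each additional entropy gains one logarithm, and the convexity of $f$ costs one. The constants do not depend on the number of classes.

For one concave entropy and any fixed number $r\ge3$ of classes, we find the asymptotically sharp constant. The family of all $f$-entropies behaves differently. Its inaccuracy is $O(d^{-2})$, and this order is exact when $r\ge 8d^2$.

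**Keywords:** generalized entropy, $f$-entropy, Bayes error, maximal inaccuracy, moments, polynomial approximation, Remez inequality

## 1. Introduction

Let $X$ be a random variable with $r$ possible values and let $Z$ be an observation. We call the pair $(X,Z)$ an experiment. Its posterior distribution $\Pi=p(\cdot\,|Z)$ is a random point of the probability simplex $\Delta_r$. With $\mu(p)=\max_i p_i$, the Bayes error and the conditional version of an entropy $H$ are

$$e_B(X|Z)=1-\mathrm E\,\mu(\Pi),\qquad H(X|Z)=\mathrm E\,H(\Pi).$$

The range of $e_B$ under a given conditional Shannon entropy is described by the bounds of Fano [1] and Kovalevsky [2]. Vajda and Vašek [3] treated more general entropies. Morales and Vajda [4] compared power entropies by the average width of this range, which they called the average inaccuracy. Horáček [5] showed that, after one of the two bounds is smoothed, the quadratic entropy has the smallest average inaccuracy among the $f$-entropies of Zvárová [6].

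These comparisons concern the mean of a single random variable $H(\Pi)$. One can also record its variance and higher moments, and its covariances with other entropies. In a biodiversity study, these are the usual summaries of several diversity indices over sites, and $1-e_B$ is the mean share of the locally dominant species. We ask how tightly such summaries can determine $e_B$. To our knowledge this has not been studied. The moment bounds of Frigyik and Gupta [7], for example, use moments of the observation itself.

Two earlier results are close to our question. Sason and Verdú [8] proved bounds in terms of the Arimoto–Rényi conditional entropy that become exact as its order grows. That entropy applies a root to a power sum before averaging, whereas moments allow only polynomials. Wagstaff et al. [9] studied representations of a maximum as a continuous function of $m$ sums. They showed that an exact representation needs as many sums as there are variables, while one sum of exponentials suffices for approximation. Our problem amounts to finding the polynomial degree that such an approximation requires on the simplex.

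Section 3 finds the order of the optimal inaccuracy for $m$ entropies. Section 4 finds the sharp constant for one concave entropy, and Section 5 treats all $f$-entropies together.

## 2. The maximal inaccuracy

By an *entropy* we mean a function

$$H(p)=\sum_{i=1}^r\varphi(p_i),$$

where the summand $\varphi$ is continuous on $[0,1]$ and $\varphi(0)=\varphi(1)=0$. The entropy is *concave* if $\varphi$ is concave.

An *$f$-entropy* [5, 6] has the summand

$$\varphi(t)=t\,g(t),\qquad g(t)=t f(1/t)+f(0)(1-t).$$

Here $f$ is convex on $[0,\infty)$ and strictly convex at $1$, $f(1)=0$, and $(f(x)-f(0))/x$ is concave on $[1,\infty)$. We consider only $f$-entropies whose summand is continuous at $0$. The conditions on $f$ imply that $\varphi$ is concave and not identically zero, and that $g$ is convex and nonincreasing.

Conversely, let $\varphi$ be a concave summand such that $g(t)=\varphi(t)/t$ is convex and $g'(1)<0$. Then $\varphi$ defines an $f$-entropy, with $f=0$ on $[0,1]$ and $f(x)=xg(1/x)$ for $x\ge1$.

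Let $\mathcal H$ be a family of entropies. Denote by $\mathcal P_d(\mathcal H)$ the space of polynomials of total degree at most $d$ in members of $\mathcal H$. Two experiments are *$d$-equivalent* if they give the same value of $\mathrm E\,F(\Pi)$ for every $F\in\mathcal P_d(\mathcal H)$. The *maximal inaccuracy* is

$$MI_{r,d}(\mathcal H)=\sup\big|e_B(X|Z)-e_B(X'|Z')\big|,$$

where the supremum runs over $d$-equivalent experiments with $r$ classes. It is nonincreasing in $d$. For one entropy and $d=1$, it is the largest width of the range whose mean width is studied in [4, 5].

The first lemma is the standard duality between moment matching and best approximation (see e.g. [10]).

**Lemma 1** *We have*

$$MI_{r,d}(\mathcal H)=2\inf_{F\in\mathcal P_d(\mathcal H)}\ \max_{p\in\Delta_r}|F(p)-\mu(p)|.$$

*Proof.* The inequality $\le$ is immediate. Suppose the infimum equals $\varepsilon>0$. By the Hahn–Banach and Riesz theorems, there is a signed measure of total variation $1$ that annihilates $\mathcal P_d(\mathcal H)$ and gives $\mu$ the integral $\varepsilon$. It annihilates constants, so its positive and negative parts become probability measures when doubled.

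Every probability measure on $\Delta_r$ is the law of a posterior distribution. Indeed, realize it by a function $\Pi$ of a uniform variable $Z$ and draw $X$ from $\Pi$. We obtain two $d$-equivalent experiments whose Bayes errors differ by $2\varepsilon$. ∎

**Lemma 2** *Let $\psi$ be continuous on $[0,1]$ and $C^2$ on $(0,1]$, with $\psi(0)=0$. Suppose that $t\psi''(t)$ and $t^2(\psi(t)/t)''$ are bounded. Then $\sum_i\psi(p_i)$ is an affine function of the Shannon entropy and one further $f$-entropy.*

*Proof.* Put $\varphi(t)=-t\ln t+\eta(\psi(t)-t\psi(1))$ and $g(t)=\varphi(t)/t$. For small $\eta>0$ we have $\varphi''<0$, $g''>0$ and $g'(1)<0$, so $\varphi$ defines an $f$-entropy. ∎

We use the classical inequalities of Markov and Bernstein and the theorem of Jackson as given in [11].

## 3. The inaccuracy of finitely many entropies

**Theorem 1** *For each $m\ge1$ there are constants $c_m,C_m>0$ such that the following holds for all $d\ge2$.*

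*(i) If $r\ge m+3$, then*

$$\frac{c_m}{(\ln d)^{m}}\le\inf MI_{r,d}(H_1,\dots,H_m)\le\frac{C_m}{(\ln d)^{m}},$$

*where the infimum is over concave entropies. The lower bound also holds without concavity.*

*(ii) If $r\ge 3m+5$ and the infimum is over $f$-entropies, the same inequalities hold with $(\ln d)^{m-1}$ in place of $(\ln d)^m$.*

*The upper bounds hold for every $r\ge2$.*

By monotonicity in $d$ and the bound $MI_{r,d}\le1$, it suffices to treat $d$ larger than a constant depending on $m$.

### The upper bounds

We use entropies of increasing steepness. Each one locates $\mu$ well enough for a polynomial of moderate degree to read the next one.

Fix an integer $L\ge2$. For $j=1,\dots,m$ put

$$\ell(t)=m+1+\ln\frac1t,\qquad h_j=L^j\ell^{\,m+1-j},\qquad w_j(t)=\exp\int_0^t h_j,$$

$$S_j(p)=\sum_i p_i\,w_j(p_i).$$

Since $th_j'\ge-h_j$, we have $(tw_j)''=w_j(2h_j+th_j'+th_j^2)>0$. Hence $H_j=w_j(1)-S_j$ is a concave entropy. As $w_j$ is increasing,

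$$\mu\,w_j(\mu)\le S_j\le w_j(\mu).\tag{1}$$

Let $J=\int_0^1\ell^m$. This number is finite, is at least $2$, and depends only on $m$. For a threshold $\tau\in[0,1]$ put $y_j=S_j/w_j(\tau)$, so that $0\le y_j\le e^{JL^m}$. These variables have three properties.

(a) If $\mu\le\tau$, then $y_j\le1$ for all $j$.

(b) If $\mu\ge\tau+L^{-m}$, then $y_m\ge\mu e^{\ell(\mu)}=e^{m+1}>7$.

(c) Always $y_1\le e^{JL}$. If $j<m$ and $y_j\le7$, then $y_{j+1}\le e^L$.

Only the last assertion needs an argument beyond (1), and by (a) we may assume $\mu>\tau$. Then (1) gives $\int_\tau^\mu h_j\le\ln(7/\mu)\le\ell(\mu)$. On $(0,\mu]$ we have $h_{j+1}\le Lh_j/\ell(\mu)$. Therefore $\ln y_{j+1}\le\int_\tau^\mu h_{j+1}\le L$.

Let $Y=\lceil e^{JL}\rceil$ and

$$Q_k(y)=\sum_{i=0}^{3k}\binom{kY}{i}\Big(\frac yY\Big)^i\Big(1-\frac yY\Big)^{kY-i}.$$

For $y\in[0,Y]$ this is $P(\xi\le3k)$ for a binomial variable $\xi$ with mean $ky$, so it lies in $[0,1]$. The bounds $\mathrm E\,2^\xi\le e^{ky}$ and $\mathrm E\,2^{-\xi}\le e^{-ky/2}$ give

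$$Q_k\ge1-e^{-k}\ \text{ on }[0,1],\qquad Q_k\le e^{-k}\ \text{ on }[7,Y].$$

For $Y\le y\le e^{JL^m}$, the binomial theorem gives $|Q_k(y)|\le(2y/Y)^{kY}\le e^{kYJL^m}$.

Put $R=\lceil2mJYL^m\rceil$, $k_j=R^{m+1-j}$ and

$$Q^\tau=\prod_{j=1}^m Q_{k_j}(y_j).$$

If all $y_j\le7$, then $Q^\tau\in[0,1]$. Otherwise let $j$ be the first index with $y_j>7$. By (c), the first $j$ variables lie in $[0,Y]$. The first $j$ factors therefore have a product between $0$ and $e^{-k_j}$. The product of the remaining factors is at most $e^{k_j/2}$ in absolute value, by the choice of $R$. Thus $|Q^\tau|\le e^{-R/2}$ in this case.

Let $\eta=me^{-R/2}\le L^{-m}$. By (a) and (b), $Q^\tau$ is within $\eta$ of $1$ when $\mu\le\tau$, and within $\eta$ of $0$ when $\mu\ge\tau+L^{-m}$. It always lies in $[-\eta,1]$. Consequently

$$F=L^{-m}\sum_{i=0}^{L^m-1}\big(1-Q^{\,i/L^m}\big)$$

satisfies $|F-\mu|\le2L^{-m}$. Its degree in $H_1,\dots,H_m$ is at most $mYR^m\le e^{CL}$, where $C$ depends only on $m$. Taking $L=\lfloor(\ln d)/C\rfloor$ and using Lemma 1 proves the upper bound in (i).

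The functions $tw_j(t)$ satisfy the assumptions of Lemma 2. Apply the construction with $m-1$ entropies, and replace them by the Shannon entropy and $m-1$ further $f$-entropies. This proves the upper bound in (ii), the case $m=1$ being trivial. ∎

### The lower bounds

We use two published results. Lebesgue measure is denoted by $|\cdot|$.

* Brudnyi and Ganzburg [12]: if $K\subset\mathbf R^q$ is a convex body, $E\subset K$ is measurable, $|E|\ge\delta|K|$ with $\delta>0$, and $P$ is a polynomial of degree at most $k$, then $\sup_K|P|\le(4q/\delta)^k\sup_E|P|$.
* Banakh, Jabłońska and Jabłoński [13, Theorem 4]: if $K_1,\dots,K_q\subset\mathbf R^q$ are compact and connected, and $K_j$ contains $0$ and $v_j$, then $|K_1+\dots+K_q|\ge|\det(v_1,\dots,v_q)|$.

The next lemma iterates the first result, as in the usual propagation of smallness for analytic functions.

**Lemma 3** *Let $d\ge2$, $\nu=\lceil\log_2d\rceil$, $0<\delta\le1$ and $A=12q/\delta$. Let $K_0,\dots,K_{2\nu}$ be origin-symmetric convex bodies in a space of dimension at most $q$, with $K_{i-1}\subset A^{-2}K_i$. Suppose that a polynomial $P$ of degree at most $d$ satisfies $|P|\le2$ on a subset of each $K_i$ of relative measure at least $\delta$. Then $|P-P(0)|\le1/d$ on $K_0$.*

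*Proof.* A univariate polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the unit disc, by Bernstein's inequality. Its coefficients are therefore at most $3^k$ in absolute value. Apply this on lines through the origin and combine it with [12]. If a polynomial of degree at most $k$ is bounded by $M$ on the given subset of $K_i$, it follows that each of its homogeneous parts is bounded by $A^kM$ on $K_i$.

Let $P_j$ be the homogeneous parts of $P$, and let $M_i=\max_j\sup_{K_i}|P_j|$. Then $M_{2\nu}\le2A^d\le4A^{2^\nu}$. We claim that, for integers $k\ge1$,

$$M_i\le4A^{2k}\quad\Longrightarrow\quad M_{i-1}\le4A^k .$$

Indeed, on $K_{i-1}$ we have $\sum_{j>k}|P_j|\le\sum_{j>k}4A^{2k-2j}\le2$. Hence $\sum_{j\le k}P_j$ is bounded by $4$ on the given subset of $K_{i-1}$. Its homogeneous parts are then bounded by $4A^k$ on $K_{i-1}$, which proves the claim.

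After $\nu$ steps we reach $M_\nu\le4A$. On $K_0\subset A^{-2\nu}K_\nu$ this gives

$$|P-P(0)|\le4A\sum_{j\ge1}A^{-2\nu j}\le2^{-\nu}\le1/d.\qquad∎$$

Let $\gamma:[a,b]\to\mathbf R^q$ be continuous, where $[a,b]\subset[0,1]$. A *$u$-chord* is a vector $\gamma(t)-\gamma(t')$ with $t,t'\in[a,u]$. Let $B_u$ be the convex hull of the $u$-chords, and let

$$E_u=\{\gamma(u)+\gamma(t_1)+\dots+\gamma(t_q):\ t_1,\dots,t_q\in[a,u]\}.$$

A *$k$-frame of quality $\kappa>0$ on $[s,s']\subset[a,b]$* consists of $s$-chords $v_1,\dots,v_k$ and linear functionals $x_1,\dots,x_k$ such that

$$|x_j|\le1\ \text{on }B_{s'},\qquad x_j(v_i)=0\ \text{ for }i<j,\qquad\prod_{j}x_j(v_j)\ge\kappa .$$

A frame records $k$ directions in which $B_u$ grows only by a bounded factor as $u$ runs through $[s,s']$. It remains a frame on every subinterval.

**Lemma 4** *Suppose there is a $k_0$-frame of quality $\kappa_0$ on $[s,s']$, with $k_0\ge1$. Let $G:\mathbf R^q\to\mathbf R$ be a polynomial of degree at most $d$ on each level set of $x_1$, where $d\ge2$. Assume that $|G-u|\le\varepsilon\le1$ on $E_u$ for all $u\in[s,s']$. Then*

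$$\varepsilon+1/d\ge c\,(s'-s)(\ln d)^{k_0-q},$$

*where $c>0$ depends only on $q$ and $\kappa_0$.*

*Proof.* After a translation, $\gamma(a)=0$. The span of $B_u$ increases with $u$ and has dimension between $1$ and $q$. It is therefore constant on one of $q$ equal subintervals of $[s,s']$. We pass to that subinterval and that span, setting any surplus variables $t_j$ equal to $a$. Thus we may assume that every $B_u$ with $u\in[s,s']$ has nonempty interior.

Suppose we have a $k$-frame of quality $\kappa$ on an interval of length $\lambda$. We show that either the frame can be extended on a shorter interval, or $\varepsilon$ is large.

*Step 1: the sets $E_u$ are large.* Let $W$ be the common kernel of $x_1,\dots,x_k$. Let $\pi$ be the projection onto $W$ along the span of $v_1,\dots,v_k$. We use the coordinates

$$x=(x_1(z),\dots,x_k(z)),\qquad y=\pi z$$

of a point $z$, and product measure in these coordinates. For fixed $x$, the function $G$ is a polynomial in $y$ of degree at most $d$. Put $n=q+1$ and $K_u=n\,\pi B_u$. Then

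$$E_u\subset[-n,n]^k\times K_u .\tag{2}$$

Choose $u$-chords $w_1,\dots,w_{q-k}$ that maximize $V=|\det(\pi w_1,\dots,\pi w_{q-k})|$. If $k=q$, put $V=1$. By Cramer's rule, every projected $u$-chord has coordinates in $[-1,1]$ in the basis $(\pi w_j)$. So the product in (2) has measure at most $(2n)^qV$.

The determinant of $v_1,\dots,v_k,w_1,\dots,w_{q-k}$ is block triangular, with absolute value at least $\kappa V$. Applying [13] to translates of $\gamma([a,u])$ gives $|E_u|\ge\kappa V$. Hence $E_u$ has relative measure at least $2\delta$ in the product (2), where

$$\delta=\tfrac12\kappa(2n)^{-q}.$$

*Step 2: the case $k=q$.* Divide the interval into $N=\lceil1/\delta\rceil$ equal parts with endpoints $u_0<\dots<u_N$. All the sets $E_{u_i}$ lie in the same cube, so two of them intersect. Evaluating $G$ at a common point gives

$$\lambda/N\le2\varepsilon.\tag{3}$$

*Step 3: the case $k<q$.* Take $\nu$ and $A$ as in Lemma 3. Divide the interval into $N=\lceil(2\nu+2)/\delta\rceil$ equal parts with endpoints $u_0<\dots<u_N$.

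Suppose first that $K_{u_{i-1}}\not\subset A^{-2}K_{u_i}$ for some $i$. By separation, there are a $u_{i-1}$-chord $v_{k+1}$ and a linear functional $\zeta$ on $W$ such that $|\zeta|\le1$ on $\pi B_{u_i}$ and $\zeta(\pi v_{k+1})>A^{-2}$. With $x_{k+1}=\zeta\circ\pi$ we obtain a $(k+1)$-frame of quality $\kappa A^{-2}$ on $[u_{i-1},u_i]$.

Suppose instead that $K_{u_{i-1}}\subset A^{-2}K_{u_i}$ for all $i$. Call $x\in[-n,n]^k$ *good for $i$* if the section of $E_{u_i}$ over $x$ has relative measure at least $\delta$ in $K_{u_i}$. By Step 1 and Fubini's theorem, the points good for a given $i$ have relative measure at least $\delta$. Some $x$ is therefore good for at least $\delta N\ge2\nu+2$ indices $i_0<i_1<\cdots$.

Fix this $x$. The polynomial $P(y)=G(x,y)$ is bounded by $2$ on the corresponding sections. Lemma 3, applied to the bodies with indices $i_1,\dots,i_{2\nu+1}$, gives $|P-P(0)|\le1/d$ on $K_{u_{i_1}}$. This body contains the nonempty sections with indices $i_0$ and $i_1$. On them, $P$ is within $\varepsilon$ of $u_{i_0}$ and $u_{i_1}$ respectively. Hence

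$$\lambda/N\le u_{i_1}-u_{i_0}\le2\varepsilon+2/d.\tag{4}$$

Start from the given frame and repeat Step 3 until (4) holds or $k=q$. In the latter case (3) holds. Step 3 is used at most $q-k_0$ times. All qualities that occur are bounded below in terms of $q$ and $\kappa_0$. So each use of Step 3 divides the length by $O(\ln d)$, and Step 2 divides it by $O(1)$. The lemma follows. ∎

*Proof of the lower bounds in Theorem 1.* Let $\Phi=(\varphi_1,\dots,\varphi_m)$ be the vector of summands. Suppose a polynomial $F$ of degree at most $d$ satisfies

$$\Big|F\Big(\sum_i\Phi(p_i)\Big)-\mu(p)\Big|\le\varepsilon\le1\quad\text{on }\Delta_r.$$

By Lemma 1 it suffices to bound $\varepsilon$ from below. Put $q=m+1$ and $\gamma(t)=(t,\Phi(t))$, and write points of $\mathbf R^q$ as $(\sigma,y)$.

(i) Take $a=1/(m+3)$, $b=1/(m+2)$ and $s=(a+b)/2$. Let $u\in[s,b]$, $t_1,\dots,t_q\in[a,u]$ and $\sigma=u+\sum_j t_j$. Then $0\le1-\sigma\le a$. The vector

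$$(u,t_1,\dots,t_q,1-\sigma,0,\dots,0)$$

therefore belongs to $\Delta_r$ and has maximum $u$. Define $G(\sigma,y)=F(y+\Phi(1-\sigma))$ for $\sigma\in[0,1]$, and $G=0$ otherwise. Then $|G-u|\le\varepsilon$ on $E_u$.

The functional $x_1=\sigma/(b-a)$ and the chord $v_1=\gamma(s)-\gamma(a)$ form a $1$-frame of quality $1/2$ on $[s,b]$. Lemma 4 gives $\varepsilon+1/d\ge c(\ln d)^{-m}$, with $c$ depending only on $m$. This proves (i).

(ii) Take $a=0$, $b=1/(m+2)$ and $s=b/2$. This time divide the remaining mass $1-\sigma$ equally among $2m+3$ entries. Each is at most $(1-s)/(2m+3)=s\le u$, and $3m+5$ entries are used in total. Accordingly, for $\sigma\in[0,1]$ we put

$$G(\sigma,y)=F\Big(y+(2m+3)\,\Phi\Big(\frac{1-\sigma}{2m+3}\Big)\Big).$$

The convexity of $f$ supplies a second direction for the frame. Write $\varphi_1(t)=tg(t)$ and $D=g(s/2)-g(s)$. If $D=0$, the convex nonincreasing function $g$ vanishes on $[s/2,1]$, and concavity forces $\varphi_1\equiv0$. Hence $D>0$.

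The function $\chi(t)=\varphi_1(t)-tg(s)$ is concave, vanishes at $0$ and $s$, and equals $sD/2$ at $s/2$. Thus $0\le\chi\le sD$ on $[0,s]$. On $[s,2s]$, convexity gives $-2D\le g(t)-g(s)\le0$, so $-4sD\le\chi\le0$ there. It follows that

$$x_1=\frac\sigma b,\qquad x_2=\frac{y_1-g(s)\sigma}{5sD},\qquad v_1=\gamma(s),\qquad v_2=\gamma(s/2)$$

form a $2$-frame of quality $1/20$ on $[s,b]$. Lemma 4 gives $\varepsilon+1/d\ge c(\ln d)^{1-m}$, which proves (ii). ∎

## 4. The best single entropy

Put

$$\Lambda_r=\int_{1/r}^1\ln\lfloor1/t\rfloor\,dt=\sum_{n=2}^{r-1}\frac{\ln n}{n(n+1)} .$$

**Theorem 2** *For every fixed $r\ge3$, with the infimum taken over concave entropies,*

$$\inf_H MI_{r,d}(H)\sim\frac{\Lambda_r}{2\ln d}\qquad(d\to\infty).$$

*Proof.* We begin with the lower bound. Subtracting $\varphi$ from a supporting line at $1/r$, we can replace $H$ by $S(p)=\sum_i\psi(p_i)$, where $\psi\ge0$ is convex and $\psi(1/r)=0$. The function

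$$U(t)=S\Big(t,\frac{1-t}{r-1},\dots,\frac{1-t}{r-1}\Big)$$

is continuous and nondecreasing on $[1/r,1]$. It starts at $0$ and ends at $U(1)=\max S$.

Suppose $MI_{r,d}(H)<\delta\le1/18$. Two distributions with the same value of $S$ then have maxima that differ by less than $\delta$, because they define $d$-equivalent experiments with constant posteriors.

Let $1/r<t\le1/2$ and $k=\lfloor1/t\rfloor$. Let $p$ have $k$ entries equal to $t$, with its other $r-k$ entries equal to each other. The distance of these other entries below $1/r$ is $k(r-1)/(r-k)$ times that of $(1-t)/(r-1)$. Convexity therefore gives $S(p)\ge kU(t)$.

Since $\mu(p)=t$, the function $U$ cannot take the value $S(p)$ on $[t+\delta,1]$. As $S(p)\le U(1)$, we conclude that

$$U(t+\delta)>\lfloor1/t\rfloor\,U(t).$$

Iterate this inequality from $t_0=1/r+2\delta$. The function $\ln\lfloor1/t\rfloor$ is nonincreasing, so its left Riemann sum is at least its integral. We obtain $U(1)>0$ and

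$$U(t_0)\le r^2e^{-\Lambda_r/\delta}\,U(1).$$

By Lemma 1, some polynomial $F$ of degree at most $d$ satisfies $|F(S)-\mu|\le\delta/2$. It is bounded by $2$ on $[0,U(1)]$, so Markov's inequality gives $|F'|\le4d^2/U(1)$ there. Consequently

$$\delta\le F(U(t_0))-F(0)\le4r^2d^2e^{-\Lambda_r/\delta}.$$

For any $\eta>0$, this fails at $\delta=\Lambda_r/((2+\eta)\ln d)$ once $d$ is large, independently of $H$. This proves the lower bound.

For the upper bound, fix $0<\eta<1/(4r)$. Choose a smooth positive function $h$ on $[0,1+\eta]$ such that

$$h(t)\ge\eta+\ln\Big\lfloor\frac1{t-2\eta}\Big\rfloor\qquad(t\ge1/r).$$

The choice can be made so that $\Lambda(\eta)=\int_{1/r}^{1+\eta}h$ tends to $\Lambda_r$ as $\eta\to0$. Let

$$\psi(t)=\exp\Big(\lambda\int_{1/r}^th\Big),\qquad S(p)=\sum_i\psi(p_i).$$

For large $\lambda$ the function $\psi$ is convex, so $S$ is a constant minus a concave entropy.

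At most $\lfloor1/(\mu-\eta)\rfloor$ entries of $p$ exceed $\mu-\eta$. Each other entry contributes at most $e^{-\lambda\eta\min h}\psi(\mu)$ to $S$. For large $\lambda$ it follows that

$$\psi(\mu)\le S\le e^\eta\Big\lfloor\frac1{\mu-\eta}\Big\rfloor\psi(\mu)\le\psi(\mu+1/\lambda).$$

Thus $\psi^{-1}(S)-1/(2\lambda)$ is within $1/(2\lambda)$ of $\mu$.

It remains to approximate $\psi^{-1}$ on $[1,K]$, where $K=e^{\lambda\Lambda(\eta)}$. Its derivative at $y$ is at most $1/(\lambda y\min h)$. Under the substitution $y=1+(K-1)(1-\cos\omega)/2$ we have $|dy/d\omega|\le\sqrt{Ky}$. So $\psi^{-1}$ becomes an even periodic function of $\omega$ with Lipschitz constant at most $\sqrt K/(\lambda\min h)$. Jackson's theorem gives a polynomial in $y$ of degree at most $d$ with error $O(\sqrt K/(\lambda d))$.

Take $\lambda=2(1-\eta)(\ln d)/\Lambda(\eta)$. Then $\sqrt K=d^{1-\eta}$ and the error is $o(1/\lambda)$. Lemma 1 gives $MI_{r,d}\le(1+o(1))/\lambda$. Letting $\eta\to0$ completes the proof. ∎

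## 5. The family of all f-entropies

The logarithmic rates disappear when the number of entropies is not limited. The upper bound below uses the approximate inclusion–exclusion method of Linial and Nisan [14]. The lower bound uses the argument of Nisan and Szegedy [15] for the degree of the OR function.

**Theorem 3** *Let $\mathcal F$ be the family of all $f$-entropies, and let $d\ge1$. Then*

$$MI_{r,d}(\mathcal F)\le\frac{2\ln2}{d^2}\quad\text{for all }r,\qquad MI_{r,d}(\mathcal F)\ge\frac1{16d^2}\quad\text{for }r\ge8d^2 .$$

*The lower bound also holds for the family of all entropies.*

*Proof.* Consider two $d$-equivalent experiments. By Lemma 2, they give the same first $d$ moments of $\sum_i\psi(\Pi_i)$ for every smooth $\psi$ that vanishes near $0$. By bounded convergence, the same is true for $N_t=\#\{i:\Pi_i>t\}$, where $0<t<1$.

The variable $N_t$ takes values in $\{0\}\cup[1,1/t]$. With $T_d$ the Chebyshev polynomial, put

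$$T(N)=T_d\Big(\frac{1+t-2tN}{1-t}\Big).$$

Then $|T|\le1$ on $[1,1/t]$, and $T(0)=\cosh(2d\operatorname{artanh}\sqrt t)\ge\cosh(2d\sqrt t)$. The expectations of $T(N_t)$ agree in the two experiments. Their probabilities of $N_t=0$ therefore differ by at most $2/(1+T(0))\le\cosh^{-2}(d\sqrt t)$. Since $e_B=\int_0^1P(N_t=0)\,dt$, the Bayes errors differ by at most

$$\int_0^\infty\frac{dt}{\cosh^2(d\sqrt t)}=\frac{2\ln2}{d^2}.$$

For the lower bound, let $n=4d^2$. For $N=0,\dots,n$, let $p^{(N)}$ have $N$ entries $1/n$ and $2(n-N)$ entries $1/(2n)$, with the remaining entries zero. Every entropy of $p^{(N)}$ is an affine function of $N$. Also, $2n\mu(p^{(N)})-1$ is the indicator of $N\ge1$.

Suppose a polynomial of degree at most $d$ in the entropies approximates $\mu$ within $\varepsilon/(2n)$. It yields a polynomial $Q(N)$ of degree at most $d$ that approximates this indicator within $\varepsilon$ at $N=0,\dots,n$. Let $M=\max_{[0,n]}|Q'|$. Then $M\ge1-2\varepsilon$, and $|Q-\frac12|\le\frac12+\varepsilon+\frac M2$ on $[0,n]$.

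Markov's inequality gives $M\le(1+2\varepsilon+M)/4$, so $\varepsilon\ge1/4$. By Lemma 1, the maximal inaccuracy is at least $1/(4n)$. ∎

## 6. Conclusions

Fix $m$ and let $r\ge m+3$. To determine the Bayes error within $\varepsilon$ from the best $m$ concave entropies, moments up to order $\exp(\Theta(\varepsilon^{-1/m}))$ are necessary and sufficient as $\varepsilon\to0$. With all $f$-entropies, order $O(\varepsilon^{-1/2})$ suffices.

The lower bound of Theorem 1(ii) applies, for $r\ge3m+5$, to any $m$ of the usual diversity indices that are $f$-entropies with continuous summands. These include the Shannon and quadratic entropies and the indices of Emlen and Ferreri listed in [5].

Some restriction on $r$ is necessary in Theorem 1. If $r\le m+1$, the power entropies of orders $2,\dots,r$ determine the coefficients of $\prod_i(z-p_i)$ polynomially. On bounded sets, the largest real part of a root is a Hölder function of these coefficients with exponent $1/r$. The multivariate Jackson theorem then gives inaccuracy $O(d^{-1/r})$ for fixed $r$.

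For concave entropies, the remaining case is $r=m+2$. Theorem 2 settles it for $m=1$, and we leave it open for $m\ge2$. We also do not know the sharp constants for $m\ge2$, or the smallest number of classes for which Theorem 1(ii) holds.
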